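# The Price of Robust Hashing in Language Model Watermarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private green-list watermark colors each token by hashing it with a window of earlier tokens. Hashing more tokens makes the colors harder to steal, but lets one edit disturb more of them. Kirchenbauer et al. (2023) called this effect *attack amplification* and asked which hashing rules are optimal. We answer the question for text that is independent of the key, in two settings.

The first allows any text distribution and any red/green rule that sees tokens only through their hashes. If these hashes are not salted by position, windows must have no repeated token. We show that hashing a random subset of the window gives exactly the same robustness to substitution by fresh tokens. For bounded amplification it is also as hard to steal, up to an arbitrarily small error and a logarithmic factor in the number of observed colors.

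The second allows any rule, on independent uniform tokens from a vocabulary of size $n$. A red/green rule with amplification $A$ and window width $h$ can be predicted with constant advantage from $O_A(n^{\lfloor A\rfloor}\log(nh))$ colors, while the plain hash of $\lfloor A\rfloor$ tokens requires $\Omega(n^{\lfloor A\rfloor})$. Real-valued scores gain a factor of order $h^{\lfloor A\rfloor-1}$. The gain falls to $(\log h)^{2\lfloor A\rfloor-2}$ if deleting a span must have bounded cost per token, and both orders are attained.

## 1. Introduction

The watermark of Kirchenbauer et al. (2023) marks tokens green or red with a keyed hash and steers generation toward the green ones. An attacker who can predict the colors has a guide to forging or scrubbing the watermark, and such stealing attacks work in practice (Jovanović et al., 2024).

The obvious defense is to hash more context. If the color depends on $d$ consecutive tokens, the attacker faces a table with $n^d$ entries. But one edit now randomizes $d$ colors. To escape this tradeoff, Kirchenbauer et al. proposed a rule that secretly selects one token from a wide window. They left open which robust rules exist and when they are optimal.

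Wide windows leave a designer a great deal of room. A rule can select tokens adaptively, hash their positions, or take votes among many tables. We bound all such designs with one attack.

- **Plain hashing is optimal on every source.** Every red/green rule built from token hashes, with bounded amplification, is matched by a rule that hashes a random subset of the window (Theorem 4.2). The loss is a logarithmic factor in samples and an arbitrarily small error. For unsalted hashes, windows must be free of repeats.
- **One unit of amplification buys one power of the vocabulary size.** This holds for every red/green rule on independent uniform tokens, and the window width enters only through a logarithm (Theorem 4.3).
- **Real-valued scores can do better.** On independent uniform tokens we determine the order of their gain, with and without robustness to span deletions (Theorems 5.1 and 5.2).

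### 1.1 Notation & hashing basics

Let $\mathcal V$ be a vocabulary of size $n\ge2$, and let $h\ge1$. A *window* $x=(x_0,\dots,x_h)$ consists of the current token $x_0$ and its $h$ predecessors. A *red/green rule* is a random function $f:\mathcal V^{h+1}\to\{\pm1\}$, where $+1$ means green and the randomness is the key. A *source* $P$ is a distribution on windows, independent of the key.

The attacker observes $f$ on some windows and outputs a predictor $p$. Its *error* is $\mathbb E(f(X)-p(X))^2$, where $X\sim P$ is new and the expectation also covers the key and the attack. The zero predictor has error 1. A predictor with values in $[-1,1]$ and error $e$ can be rounded to guess the color with probability at least $\frac12+\frac{1-e}4$.

Let $x^{(i)}$ be $x$ with token $i$ replaced. The *amplification* of a rule is
$$\sum_{i=0}^h\bigl(1-\mathbb E\,f(x)f(x^{(i)})\bigr).$$
This is twice the expected number of colors flipped by one substitution. The *naive rule*, which looks up $d$ consecutive tokens in a random table, has amplification at most $d$. We use two settings.

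**Independent tokens.** The tokens of $x$ and their replacements are drawn independently from a distribution $\mu$. The rule is arbitrary and may depend on $\mu$. We put $F=f$.

**Token-blind rules.** The rule has the form
$$f(x)=F\bigl(H_0(x_0),\dots,H_h(x_h)\bigr).$$
Each $H_i$ is a uniformly random function from $\mathcal V$ to a finite set $\Omega$. The function $F:\Omega^{h+1}\to\{\pm1\}$ may have any distribution independent of the $H_i$. The rule is *salted* if the $H_i$ are independent, and *unsalted* if they are equal. With an ideal hash, and up to collisions, this covers the naive and min-hash rules.

For a salted rule, every window is *admissible*, and a replacement is *fresh* if it differs from the old token. For an unsalted rule, admissible windows have distinct tokens, and fresh replacements differ from each other and from all tokens of the window. In both cases an admissible window hashes to a uniform point of $\Omega^{h+1}$, and fresh replacements resample its coordinates. Amplification is measured with fresh replacements, and the source is any distribution on admissible windows.

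**The spectrum.** Call a function on a product probability space *$S$-pure* if it depends only on the coordinates in $S$ and has mean zero in each of them. Every $F$ is uniquely an orthogonal sum $\sum_SF_S$ of $S$-pure functions (Efron & Stein, 1981). If $Z'$ is obtained from $Z$ by resampling the coordinates in $U$, then
$$\mathbb E_{Z,Z'}F(Z)F(Z')=\sum_{S\cap U=\emptyset}\|F_S\|^2.\tag{1}$$
Unmarked norms are $L^2$ norms. The *spectrum* of a rule is the probability distribution $w_S=\mathbb E\|F_S\|^2$, and its *tails* are $t_d=\sum_{|S|>d}w_S$. By (1), in both settings,
$$\text{amplification}=\sum_S|S|\,w_S=\sum_{d\ge0}t_d.\tag{2}$$
Amplification at most $A$ therefore implies $t_d\le A/(d+1)$.

### 1.2 A caveat: Hashes that know the language

Some restriction like the two above is necessary. Let $n\ge3$, let $4$ divide $h$, and take a code in $\mathcal V^h$ with distance $h/2$ and $2^{\Omega(h)}$ words. The key chooses $r$ uniformly from $\{0,\dots,h/4-1\}$. Label a context by the codeword within distance $r$ of it, or by $\bot$ if there is none. Then look up the label and $x_0$ in a random table.

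One substitution changes the label for at most one value of $r$, so the amplification is at most 5 at every window. Yet stealing takes exponentially many queries if contexts are uniformly random codewords. Our theorems thus leave room for hashes that exploit dependence in the language, and for generators that plant a codeword in the context.

## 2. A simple attack

If most of a rule lies in a known subspace, the attacker can estimate its coefficients there. The following standard estimate makes this precise.

**Lemma 2.1.** *Let $f$ be a random real function with $\mathbb E\|f\|^2=1$. Let $W$ be a fixed subspace of dimension $D$, with orthogonal projection $\Pi$. Then $N$ nonadaptive queries give error at most $\mathbb E\|f-\Pi f\|^2+D/N$.*

*Proof.* Take an orthonormal basis $e_1,\dots,e_D$ of $W$, and sample queries with density $\rho=D^{-1}\sum_je_j^2$ relative to the source. The sample mean of $fe_j/\rho$ is an unbiased estimate of $\langle f,e_j\rangle$. The variances of these estimates sum to at most $D\|f\|^2/N$. ∎

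For independent tokens, let $W$ be spanned by the $S$-pure functions with $|S|\le d$. We reach error $t_d+\varepsilon$ with $O_d((nh)^d/\varepsilon)$ queries.

**Drawbacks of the simple attack.** The factor $h^d$ leaves open that a wide window provides security for free. The attack also pays for all $n^d$ tuples, although most are rare in real text. We now remove both costs.

## 3. A more sophisticated attack

A *pattern* $\pi=(S,a)$ specifies tokens $a\in\mathcal V^S$ at a set $S$ of positions. A *table* $c$ assigns a real coefficient to each pattern and predicts
$$p_c(x)=\sum_{(S,a)}c_{(S,a)}\mathbf 1[x_S=a].$$
Algorithm 1 fits a table while charging for each entry. It needs no description of the rule or the source.

> **Algorithm 1: The table attack**
>
> **Input:** labeled windows $(X_s,Y_s)_{s\le N}$; pattern size $k$; scale $M\ge1$; step $\kappa\in(0,1)$.
>
> 1. Compute the sample frequency $\hat P(\pi)$ of each pattern with at most $k$ positions.
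> 2. Find a table on these patterns that minimizes
> $$\frac1N\sum_s\bigl(Y_s-p_c(X_s)\bigr)^2+\kappa\sum_\pi|c_\pi|\Bigl(\hat P(\pi)+\frac1M\Bigr).$$
> 3. Round each coefficient to an adjacent multiple of $\kappa$, independently and without bias.
> 4. Output the resulting predictor, clipped to $[-1,1]$.

Unseen patterns get coefficient zero, so step 2 is a convex program in at most $N(h+2)^k$ variables. Below, $k=O(A/\varepsilon)$ for target accuracy $\varepsilon$.

The attack succeeds because colors take only two values. A real-valued rule can add up many tiny contributions, each barely affected by an edit. Lemma A.2 shows that a two-valued rule with low amplification cannot be spread so thinly.

## 4. Analysis of the table attack

We compare each rule with a very simple one. Given a distribution $w$ on sets of positions, the *subset rule* draws $S\sim w$ as part of its key and looks up $x_S$ in a uniformly random table. Its security is governed by the *missing mass*
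$$m_S(M)=1-\bigl(\text{total probability of the $M$ likeliest values of $X_S$}\bigr),\qquad X\sim P.$$

**Proposition 4.1.** *An attacker that makes $M$ adaptive queries to the subset rule has error at least $\sum_Sw_S\,m_S(M)$, even if it is told $S$.*

*Proof.* Given $S$ and the answers, the unqueried entries are fair signs. They cover probability at least $m_S(M)$, and any prediction of a fair sign has expected squared error at least 1. ∎

Our main theorem says that no token-blind rule does substantially better. For $A\ge1$, write
$$\Gamma_\varepsilon(A)=\exp\bigl(c_\varepsilon A\log^2(2A)\bigr),$$
where $c_\varepsilon$ is a sufficiently large constant depending only on $\varepsilon\in(0,1)$.

**Theorem 4.2.** *Let $f$ be a token-blind red/green rule with amplification at most $A$ and spectrum $w$.*

*(a) Replace any set of tokens in an admissible window by fresh ones. The color changes with the same probability under $f$ as under the subset rule with distribution $w$.*

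*(b) Let $P$ be any source on admissible windows, and let $M\ge1$ be an integer. Given*
$$N\ge\Gamma_\varepsilon(A)\,M\log(nh)$$
*independent windows from $P$ with their colors, Algorithm 1 has error at most*
$$\sum_Sw_S\,m_S(M)+\varepsilon.$$
*Its parameters $k$ and $\kappa$ depend only on $A$ and $\varepsilon$.*

The error in (b) is the lower bound of Proposition 4.1, plus $\varepsilon$. One subset rule serves for every source and every $M$ at once. Proofs are in Appendix A.

**Remark.** The proof of (b) uses only that each window hashes to a uniform point, independently of $F$. We may therefore let $F$ be any rule on $\mathcal V$ with amplification at most $A$ on uniform tokens, and let the $H_i$ be independent random permutations. The bound then holds for that rule on average over position-by-position renamings of the tokens of $P$.

### 4.1 The exchange rate between amplification and security

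With independent tokens, we need no assumption on how the rule is built, and repeats are allowed.

**Theorem 4.3.** *Suppose tokens are independent and each has probability at least $1/q$. Let $f$ be any red/green rule with amplification at most $A$. For every integer $d\ge0$, Algorithm 1 reaches error at most $t_d+\varepsilon$ from*
$$N\ge\Gamma_\varepsilon(A)\,q^d\log(nh)$$
*independent windows with their colors. The errors $t_d$ satisfy $\sum_{d\ge0}t_d\le A$.*

For uniform tokens $q=n$, and for Zipf's law $q=O(n\log n)$. At $d=\lfloor A\rfloor$ we have $t_d\le A/(d+1)<1$. Hence, on uniform tokens,
$$O_A\bigl(n^{\lfloor A\rfloor}\log(nh)\bigr)$$
colors give a constant advantage. The naive rule on $\lfloor A\rfloor$ tokens requires $\Omega(n^{\lfloor A\rfloor})$, by Proposition 4.1.

**The whole curve is attained.** Choose any sequence $1=\tau_0\ge\tau_1\ge\dots\ge\tau_{h+1}=0$. Let the key select a naive rule whose length exceeds $d$ with probability $\tau_d$. Its amplification is at most $\sum_d\tau_d$. On uniform tokens, $M$ queries leave error at least $\tau_d(1-M/n^{d+1})$. A designer can thus divide the budget $A$ among the sample sizes $n,n^2,n^3,\dots$ in any nonincreasing way, and Theorem 4.3 shows that the budget cannot be exceeded.

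### 4.2 Stealing from generated tokens

The same exponent can be reached without seeing any colors. Recall that the soft watermark adds $\delta>0$ to the green logits.

**Corollary 4.4.** *In the setting of Theorem 4.3, suppose the model's next-token distribution is $\mu$ and every green list has $\mu$-mass $1/2$. Put $\theta=\tanh(\delta/2)$. An attacker submits $N\ge\Gamma_{\theta\varepsilon}(A)\,q^d\log(nh)$ random prompts and reads one generated token from each. It can then construct a predictor $p$ with values in $[-1,1]$ such that*
$$\mathbb E\,f(X)p(X)\ge\frac\theta6(1-t_d)-\varepsilon.$$

### 4.3 The min-hash rule

Algorithm 3 of Kirchenbauer et al. hashes $x_0$ with each of its $h$ predecessors and takes the color from the smallest value. Consider an ideal hash and a window without repeats.

Replacing a predecessor changes the minimum if either the old token or the new token gives the smallest of the $h+1$ values involved. This has probability $2/(h+1)$. The estimate $1/h$ in that paper accounts only for losing the old minimum. The amplification is therefore
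$$1+\frac{2h}{h+1}=3-\frac2{h+1}.$$

If we keep $x_0$ and $x_i$ and replace everything else, the minimum survives with probability $1/(2h-1)$. By (1), the pairs $\{0,i\}$ carry spectral weight $h/(2h-1)>1/2$. Theorem 4.2 then recovers essentially half of the rule's variance from $O(n^2\log(nh))$ colors.

So for wide windows, min-hash has nearly the amplification of the naive three-token rule and only the stealing exponent of the two-token rule.

## 5. Graded scores

A generator can add any real score to the logits, and a detector can sum these scores. A *graded rule* is a random real function $f$ with $\mathbb E\|f\|^2=1$ that has mean zero over $x_0$ for every key and context. Amplification, spectrum and error are defined as before. Throughout this section, tokens are independent and uniform.

**Theorem 5.1.** *Let $1\le d\le h+1$.*

*(a) For every graded rule, $N$ nonadaptive queries give error at most*
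$$t_d+\frac1N\sum_{j<d}\binom hj(n-1)^{j+1}.$$

*(b) There is a graded rule with amplification exactly $d$ for which $N$ adaptive queries leave error at least*
$$1-\frac N{\binom h{d-1}(n-1)^d}.$$

The rule in (b) adds independent centered Gaussian tables, one for each choice of $d-1$ context positions. Its security grows polynomially with the window at no cost in amplification. By Theorem 4.3, no red/green rule can do this.

That rule relies on exact positions, which deletions disturb. Let $x_0,x_1,\dots$ be a stream of uniform tokens, and let $x^{j,\ell}$ be the stream with $x_j,\dots,x_{j+\ell-1}$ removed. A rule has *span-deletion cost* at most $B$ if
$$\sum_{j\ge1}\bigl(1-\mathbb E\,f(x)f(x^{j,\ell})\bigr)\le B\ell\qquad\text{for every }\ell\ge1.\tag{3}$$
The left side is the total correlation lost downstream of one deleted span. The naive rule on $d$ tokens satisfies (3) with $B=d-1$.

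**Theorem 5.2.** *Let $h\ge2$ and $J=\lceil\log_2h\rceil$.*

*(a) Suppose a graded rule has span-deletion cost at most $B$, where $B\ge1$. For $d\ge1$ and $\varepsilon\in(0,1)$, error at most $t_d+\varepsilon$ is reached with*
$$N\ge\frac4\varepsilon\,n^d\Bigl(\frac{12BJ^2}\varepsilon\Bigr)^{d-1}$$
*nonadaptive queries.*

*(b) For each $d\ge2$ and all sufficiently large $h$, there is a graded rule with amplification $d$ and span-deletion cost $O(d)$ for which $N$ adaptive queries leave error at least*
$$1-\frac N{(n-1)^d(J^2/4)^{d-1}}.$$

Proofs are in Appendix B. Part (b) shows that (a) is sharp under (3). It makes no claim about many scattered deletions.

The table summarizes the results for uniform tokens, fixed $A\ge2$, $d=\lfloor A\rfloor$ and large $h$. It counts the queries needed to explain a sufficiently small fixed fraction of the variance.

| Rules with amplification at most $A$ | Cost of stealing the best rule |
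|---|---|
| Red/green | between $\Omega(n^d)$ and $O(n^d\log(nh))$ |
| Graded | $\Theta(n^dh^{d-1})$ |
| Graded, satisfying (3) for a large enough fixed $B$ | $\Theta(n^d(\log h)^{2d-2})$ |

## 6. Related Work

**Hashing Rules and Stealing.** The problem and the notion of amplification come from Kirchenbauer et al. (2023). Kirchenbauer et al. (2024) compare additive, skip and min hashes experimentally, and Zhao et al. (2023) prove robustness for a rule with no context. Gu et al. (2024) and Pang et al. (2024) document how watermarks can be learned and exploited. Shen et al. (2025) propose a rule intended to improve the tradeoff. Milis et al. (2026) report that forgery from a corpus mostly succeeds at $h=2$ and rarely at $h=3$.

The closest attack to ours is that of Jovanović et al. (2024), which combines frequency tables for partial contexts. Algorithm 1 uses the same kind of features. To our knowledge, no earlier result gives matching bounds over all rules of a given amplification.

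**Other Limits on Robustness.** O'Donnell et al. (2014) use spectral arguments to show that sampling coordinates is essentially optimal for locality-sensitive hashing. Their measure is collision probability, whereas ours is learnability.

Pseudorandom codes (Christ & Gunn, 2024) combine robustness and secrecy by planting structure in the output, which lies outside our model. Garg et al. (2025) rule out black-box constructions of such codes from generic primitives at constant bit-flip rates.

**Functions of Low Influence.** Section 2 is the low-degree algorithm of Linial et al. (1993), studied on general product spaces by Blais et al. (2010), with the sampling density of Cohen & Migliorati (2017). Dimension-free structure theorems for low influence are due to Friedgut (1998), Bourgain (1999) and Hatami (2012).

Bourgain's argument gives a close relative of Lemma A.2 with a constant of the form $\exp(O_\varepsilon(A^2))$. We obtain a smaller constant by transferring a theorem of Kelman et al. (2020) from the cube to arbitrary product spaces. Algorithm 1 combines a weighted lasso with random sparsification in the manner of Maurey.

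## 7. Conclusion

In both of our settings, an elaborate red/green rule offers little that plain hashing does not. With bounded amplification, a wide window raises the number of colors needed for stealing by at most a logarithmic factor.

The results have limits. They concern prediction on contexts independent of the key, and they do not cover unsalted rules on dependent text with repeats. The constant $\Gamma_\varepsilon(A)$ is large, so the theorems give growth rates and not practical attack budgets.

Two questions seem most useful. Can $\Gamma_\varepsilon(A)$ be reduced to $\exp(O_\varepsilon(A))$? And does natural language have enough redundancy for a hash to behave like the one in Section 1.2?

## A. Proofs for Section 4

We first show that a good table of small norm exists, and then that Algorithm 1 competes with it. Write $I(F)=\sum_S|S|\,\|F_S\|^2$ for the total influence. We use the following published result.

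**Theorem A.1** (Kelman et al., 2020). *For every $\zeta>0$ there is $c$ such that the following holds for all $K\ge2$ and all $r$. If $\varphi:\{\pm1\}^r\to\{\pm1\}$ has total influence at most $K$ under the uniform measure, then all but $\zeta$ of its Fourier weight lies on at most $K^{cK}$ characters.*

**Lemma A.2.** *Let $F$ be a random $\pm1$-valued function on a finite product probability space, with $\mathbb E I(F)\le A$ and $A\ge1$. Let $\eta\in(0,1)$ and $k=\lceil3A/\eta\rceil$. There are $S$-pure functions $G_S$, determined by $F$ and zero for $|S|>k$, such that*
$$\mathbb E\sum_S\|F_S-G_S\|^2\le\eta,\qquad\sum_S\|G_S\|_1\le L,$$
*where $L=\exp(O_\eta(A\log^2(2A)))$ and $L\ge1$.*

*Proof.* The sets with $|S|>k$ have expected weight at most $A/k\le\eta/3$. We approximate the other components by passing to a cube.

*Step 1: restriction.* Let $R=2^b$ be the smallest power of two with $R\ge2k$. For each coordinate $i$, draw independent copies $Z_{i,1},\dots,Z_{i,R}$. For $\sigma$ uniform on $[R]^{h+1}$, put
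$$Z^\sigma=(Z_{i,\sigma_i})_i,\qquad\varphi(\sigma)=F(Z^\sigma).$$
Resampling $\sigma_i$ selects an independent copy with probability $1-1/R$, and otherwise changes nothing. By (1), $\mathbb EI(\varphi)\le A$.

Identify $[R]$ with $\{\pm1\}^b$. A character that meets exactly the blocks in $S$ is $S$-pure and involves at most $b|S|$ bits. As a function of bits, $\varphi$ therefore has expected total influence at most $bA$.

Set $\zeta=\eta/12$ and $K=bA/\zeta$. The bit influence exceeds $K$ with probability at most $\zeta$. When it does, let $\psi=0$. Otherwise let $\psi$ be the truncation of $\varphi$ to the characters supplied by Theorem A.1. Then
$$\mathbb E\|\varphi-\psi\|^2\le2\zeta,\qquad\sum_S|\psi_S(\sigma)|\le K^{cK}\quad\text{for all }\sigma.\tag{4}$$

*Step 2: returning to the original space.* We claim that
$$\mathbb E\bigl[\varphi_S(\sigma)\mid F,\ Z^\sigma_S=z\bigr]=(1-1/R)^{|S|}F_S(z).\tag{5}$$
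Both sides are linear in $F$, so it suffices to check a product $F=\prod_iu_i(z_i)$ of real functions. With $\bar u_i=R^{-1}\sum_ju_i(Z_{i,j})$, we have
$$\varphi_S(\sigma)=\prod_{i\in S}\bigl(u_i(Z_{i,\sigma_i})-\bar u_i\bigr)\prod_{i\notin S}\bar u_i.$$
The factors are conditionally independent. Their conditional means are $(1-1/R)(u_i(z_i)-\mathbb Eu_i)$ for $i\in S$, and $\mathbb Eu_i$ for $i\notin S$. This proves (5).

For $|S|\le k$, define
$$\tilde G_S(z)=(1-1/R)^{-|S|}\,\mathbb E\bigl[\psi_S(\sigma)\mid F,\ Z^\sigma_S=z\bigr].$$
The prefactor is at most 2, since $(1-1/R)^k\ge1-k/R\ge1/2$. Jensen's inequality, orthogonality, (4) and (5) give
$$\mathbb E\sum_{|S|\le k}\|F_S-\tilde G_S\|^2\le8\zeta=\frac{2\eta}3,\qquad\sum_{|S|\le k}\|\tilde G_S\|_1\le2K^{cK}.$$

*Step 3: purity.* Let $G_S=\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)\tilde G_S$, where $\mathbb E_i$ averages over coordinate $i$. This operator is an orthogonal projection that fixes $F_S$, so it does not increase the error. It multiplies $L^1$ norms by at most $2^k$. We may take $L=2^{k+1}K^{cK}$, which has the stated size because $K=O_\eta(A\log(2A))$. ∎

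For a distribution $Q$ on windows, define the table norm
$$\|c\|_{Q,M}=\sum_\pi|c_\pi|\bigl(Q(\pi)+1/M\bigr).$$

**Lemma A.3.** *Run Algorithm 1 on $N$ independent copies of $(X,Y)$, where $X\sim Q$ and $Y\in\{\pm1\}$. Write $\mathcal L(p)=\mathbb E_{X,Y}(Y-p(X))^2$. For every fixed table $c^*$ on patterns with at most $k$ positions, the output satisfies*
$$\mathbb E\,\mathcal L(p)\le\mathcal L(p_{c^*})+\kappa\|c^*\|_{Q,M}+\sqrt{8\Lambda/N},$$
*where $\Lambda=O(kM\kappa^{-2}\log(nh))$.*

*Proof.* Let $\hat c$ be the minimizer, $\tilde c$ its rounding, and $\hat{\mathcal L}$ the sample loss. Rounding is unbiased, and $\operatorname{Var}(\tilde c_\pi)\le\kappa|\hat c_\pi|$. It therefore adds at most $\kappa\sum_\pi|\hat c_\pi|\hat P(\pi)$ to the expected sample loss. Clipping cannot increase that loss. By the optimality of $\hat c$,
$$\mathbb E\,\hat{\mathcal L}(p)\le\mathbb E\bigl[\hat{\mathcal L}(p_{\hat c})+\kappa\|\hat c\|_{\hat P,M}\bigr]\le\mathcal L(p_{c^*})+\kappa\|c^*\|_{Q,M}.$$

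The zero table has objective 1, so $\sum_\pi|\hat c_\pi|\le M/\kappa$. Rounding preserves expected absolute values. Thus $\tilde c/\kappa$ is a sum of signed patterns whose expected number is at most $M/\kappa^2$.

There are at most $((h+1)n+1)^k$ patterns. Listing the signed patterns and then a stop symbol is a prefix-free code for $\tilde c$. Its entropy is therefore at most
$$\Lambda=(M/\kappa^2+1)\ln\bigl(2((h+1)n+1)^k+1\bigr).$$

Finally we apply Theorem 1 of Xu & Raginsky (2017). For a loss in $[0,4]$, it bounds the expected difference between population and sample loss by $\sqrt{8\mathcal I/N}$, where $\mathcal I$ is the mutual information between the sample and the output. Here $\mathcal I\le\Lambda$. ∎

**Proof of Theorem 4.2.** For (a), let $U$ be the set of replaced positions. By (1), the old and new colors under $f$ have expected product $\sum_{S\cap U=\emptyset}w_S$. The subset rule has the same expected product, because its two colors are equal if $S$ misses $U$ and independent otherwise.

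For (b), apply Lemma A.2 with $\eta=\varepsilon/3$. Let $T_S$ contain the $M$ likeliest values in the support of $X_S$, or the whole support if it is smaller. Define a key-dependent table by
$$c^*_{(S,a)}=G_S\bigl((H_i(a_i))_{i\in S}\bigr)\,\mathbf 1[a\in T_S].$$

Fix an admissible window $x$. Its hash vector $Z$ is uniform and independent of $F$, and
$$f(x)-p_{c^*}(x)=\sum_{S:\,x_S\in T_S}(F_S-G_S)(Z)+\sum_{S:\,x_S\notin T_S}F_S(Z).$$
Given $F$, these terms are orthogonal as functions of $Z$. The expected square is thus at most $\eta+\sum_Sw_S\mathbf 1[x_S\notin T_S]$. Averaging over $x\sim P$ shows that $p_{c^*}$ has error at most $\eta+\sum_Sw_Sm_S(M)$.

Each $a\in T_S$ is part of an admissible window, so its hash vector is also uniform. Hence
$$\mathbb E\|c^*\|_{P,M}=\sum_S\mathbb E\|G_S\|_1\sum_{a\in T_S}\Bigl(P(X_S=a)+\frac1M\Bigr)\le2L.$$
Set $\kappa=\eta/(2L)$, apply Lemma A.3 for each key, and average. Its last two terms are each at most $\eta$ once $N\ge8\Lambda/\eta^2$. This follows from the assumed bound on $N$ when $c_\varepsilon$ is large enough. ∎

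**Proof of Theorem 4.3.** Apply Lemma A.2 to $f$ with $\eta=\varepsilon/3$. Set $M=q^d$ and
$$c^*_{(S,a)}=G_S(a)\,\mathbf 1[|S|\le d].$$
By orthogonality, this table has error at most $t_d+\eta$. Every pattern it uses has probability at least $1/M$, so
$$\|c^*\|_{P,M}\le2\sum_S\|G_S\|_1\le2L.$$
Conclude with Lemma A.3 as above. The bound on $\sum_dt_d$ is (2). ∎

**Proof of Corollary 4.4.** A random prompt followed by its watermarked token has density $1+\theta f$ relative to $P=\mu^{h+1}$. The attacker forms each sample by tossing a coin. On heads it takes such a window with label $+1$. On tails it takes a window from $P$ with label $-1$.

The resulting window distribution $Q$ has density $1+\theta f/2\le3/2$. With inner products taken under $P$,
$$\mathcal L(p)=1-\theta\langle f,p\rangle+\mathbb E_Q\,p^2.\tag{6}$$

Let $g=p_{c^*}$ be the table from the previous proof, now with $\eta=\theta\varepsilon/3$. Its error bound gives
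$$2\,\mathbb E\langle f,g\rangle\ge1-t_d-\eta+\mathbb E\|g\|^2.$$
Substituting $\theta g/3$ into (6), we get
$$\mathbb E\,\mathcal L(\theta g/3)\le1-\theta^2(1-t_d-\eta)/6.$$
The table $\theta c^*/3$ has norm at most $2L$ under $Q$. By Lemma A.3, the attack's output has expected loss at most $2\eta$ larger than this bound.

Since (6) also gives $\mathcal L(p)\ge1-\theta\langle f,p\rangle$, we conclude that
$$\mathbb E\langle f,p\rangle\ge\frac\theta6(1-t_d)-\frac{3\eta}\theta=\frac\theta6(1-t_d)-\varepsilon.\qquad∎$$

## B. Proofs for Section 5

Both lower bounds use the same construction.

**Lemma B.1.** *Let $e_1,\dots,e_D$ be orthonormal, and let $f=D^{-1/2}\sum_j\xi_je_j$ with independent standard Gaussian $\xi_j$. Then $N$ adaptive queries leave error at least $1-N/D$.*

*Proof.* Each query reveals one linear functional of $\xi$, chosen from the earlier answers. By induction, given the transcript, $\xi$ remains standard Gaussian on the orthogonal complement of these functionals. That complement has dimension at least $D-N$, and each dimension contributes $1/D$ to the error. ∎

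**Proof of Theorem 5.1.** A graded rule has $f_S=0$ unless $0\in S$, and the $S$-pure functions form a space of dimension $(n-1)^{|S|}$. For (a), apply Lemma 2.1 to the sum of these spaces over $S\ni0$ with $|S|\le d$. For (b), apply Lemma B.1 to their sum over $S\ni0$ with $|S|=d$. By (2), the resulting rule has amplification $d$. ∎

**Proof of Theorem 5.2.** Describe a set $S=\{0=s_0<s_1<\dots<s_r\}$ by its gaps $g_i=s_i-s_{i-1}$. Let $u(g)$ be $f_S$, viewed as a function of its $r+1$ tokens in order. It vanishes if $s_r>h$.

Compare the pure components of $f(x)$ and $f(x^{j,\ell})$. The latter has no component on a set that meets the deleted span. Its other components are those of $f$, moved to new positions. If $s_{i-1}<j\le s_i$, the move adds $\ell$ to gap $i$, and there are $g_i$ such values of $j$. If $j>s_r$, nothing moves. Writing $\mathbf e_i$ for the $i$th unit vector, orthogonality gives
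$$\sum_{j\ge1}\mathbb E_x\bigl(f(x)-f(x^{j,\ell})\bigr)^2=\sum_g\sum_ig_i\|u(g+\ell\mathbf e_i)-u(g)\|^2+\sum_S\nu_\ell(S)\|f_S\|^2.\tag{7}$$
Here $g$ ranges over gap vectors of all lengths, and $\nu_\ell(S)\le(|S|-1)\ell$ counts the spans that meet $S$. The expectation of the left side of (7) is twice the left side of (3).

*(a) The attack.* Let $R$ be the smallest power of two with $R\ge2BJ/\varepsilon$. For each integer $v$ with $2R\le2^v\le h$, cut the range $[2^v,2^{v+1})$ into $R$ bins of length $\lambda=2^v/R$. Every other positive integer forms its own bin. At most $(J+2)R\le12BJ^2/\varepsilon$ bins meet $[1,h]$.

Let $\Pi_i$ average $u$ over the bin of gap $i$, and let $\Pi$ average over the bins of all gaps. The $\Pi_i$ are commuting orthogonal projections, so
$$\|u-\Pi u\|^2\le\sum_i\|u-\Pi_iu\|^2.$$
For vectors $u_a$ indexed by a bin of length $\lambda$, with mean $\bar u$,
$$\sum_a\|u_a-\bar u\|^2=\frac1\lambda\sum_{a<a'}\|u_{a'}-u_a\|^2.$$

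Group these pairs by their difference $\ell<\lambda$. In range $v$ we have $g_i\ge2^v$. By (3) and (7), the expected contribution of this range, summed over $i$ and all other gaps, is at most
$$\frac1\lambda\sum_{\ell<\lambda}\frac{2B\ell}{2^v}\le\frac BR.$$
There are at most $J$ ranges, so $\mathbb E\|u-\Pi u\|^2\le\varepsilon/2$.

Now keep only the components of $\Pi u$ with at most $d$ tokens. They lie in a fixed space whose dimension is at most
$$\sum_{r<d}n^{r+1}\Bigl(\frac{12BJ^2}\varepsilon\Bigr)^r\le2n^d\Bigl(\frac{12BJ^2}\varepsilon\Bigr)^{d-1}.$$
This space approximates $f$ with error at most $t_d+\varepsilon/2$, and Lemma 2.1 gives the claim. The predictor may involve finitely many tokens beyond $x_h$. Averaging them out can only reduce its error.

*(b) The rule.* Let $R$ be the power of two in $(J/2,J]$. Use the ranges with $2R\le2^v\le h/(2d)$, each cut into $R$ bins. For large $h$ there are at least $J/2$ such ranges, and so at least $J^2/4$ bins.

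On a bin starting at $a$ with length $\lambda\ge2$, define
$$\beta(a+s)=\sqrt{2/\lambda}\,\sin(\pi s/\lambda),\qquad0\le s<\lambda,$$
and set $\beta=0$ elsewhere. These bumps are orthonormal. Each has at most $\lambda$ nonzero consecutive differences, all of size at most $\sqrt{2/\lambda}\,\pi/\lambda$. The triangle inequality then gives
$$\|\beta(\cdot+\ell)-\beta\|^2\le\min(4,\ 2\pi^2\ell^2/\lambda^2).$$

Choose a bump for each of $d-1$ gaps, and an element $\chi$ of an orthonormal basis of the pure functions of $d$ tokens. Put $u(g)=\chi\prod_i\beta_i(g_i)$. These choices give at least $(n-1)^d(J^2/4)^{d-1}$ orthonormal functions. All of them fit in the window, because each gap is less than $h/d$.

Let $f$ be their Gaussian combination from Lemma B.1. It has amplification $d$ and the claimed security. Because its coefficients are independent, the expectation of (7) is the average of (7) over the basis functions.

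For each basis function, the last sum in (7) is at most $(d-1)\ell$. A gap whose bump lies in range $v$ contributes at most
$$2^{v+1}\min\bigl(4,\ 2\pi^2\ell^2R^2\,4^{-v}\bigr)$$
to the first sum. Summed over $v$, this forms two geometric series with total $O(\ell R)$. Each gap's range is uniform over at least $J/2$ choices, and $R\le J$, so its average contribution is $O(\ell)$. The span-deletion cost is therefore $O(d)$. ∎
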